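\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\scl}{sc}
\allowdisplaybreaks

\begin{document}

\title{Inference for Two-Way Clustering\\ with Strongly Dependent Time Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop inference for least squares in two-way clustered panels whose time effects need not be mixing. We first show that the standard errors of Chiang, Hansen, and Sasaki (2024) remain valid for short-memory time effects when the score has only two moments and the bandwidth diverges at any rate $o(T)$. Under long memory their coverage can fall to zero. Our main result is a confidence interval with asymptotically exact coverage under short memory, long memory, infinite-variance time effects, and non-Gaussian degeneracy. It requires no knowledge of the limit law or of the rates of its firm and time components. Under the assumptions of Chiang, Hansen, and Sasaki it agrees with their interval to first order. The rates are assumed to be powers of the sample size, and we prove that no equally short interval remains valid if arbitrary slowly varying factors are allowed.
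\end{abstract}

\section{Introduction}

Observations in a panel of $N$ firms and $T$ periods are linked through the firm they describe and the date on which they are recorded. The usual model writes each observation as $f(\alpha_i,\gamma_t,\varepsilon_{it})$, a function of a firm effect, a time effect, and an idiosyncratic shock. The time effect stands for aggregate conditions such as inflation, interest rates, and market volatility. These series are standard examples of long memory, and some of them have heavy tails.

The two-way standard errors of Cameron, Gelbach, and Miller (2011) treat $\gamma_t$ as independent over time, and those of Thompson (2011) allow finitely many lags. Chiang, Hansen, and Sasaki (2024), henceforth CHS, gave the first distribution theory with untruncated serial dependence. Their main result (Theorems 3 and 4) is that their variance estimator is consistent and their t-ratios are asymptotically standard normal. It requires $\beta$-mixing of size greater than two, more than eight moments of the regressors and errors, and a bandwidth $M=o(\min\{N,T\}^{1/2})$. It also requires either i.i.d.\ data, or nondegenerate clustering with $N/T\to c\in(0,\infty)$.

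Later work has extended this result in several directions. Chen and Vogelsang (2024) derive fixed-$b$ limits under $\alpha$-mixing. Hounyo and Lin (2026) allow spatial dependence, any relative growth of $N$ and $T$, and the non-Gaussian degeneracy identified by Menzel (2021), and they obtain uniform coverage guarantees. Hounyo, Lin, and Song (2026) treat empirical processes and serially dependent idiosyncratic shocks under geometric $\beta$-mixing. Miao (2026) justifies subsampling for general limit laws under strong mixing when the rate of convergence is known. All of these papers assume that the time effect is mixing. We know of no inference theory for this model that covers long memory.

This paper removes the mixing condition. Theorem \ref{thm:se} obtains the conclusions of CHS, for their estimator, from two moments of the score and a central limit theorem for its time component. The bandwidth may diverge at any rate $o(T)$, whatever the size of $N$.

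Theorem \ref{thm:ci}, our main result, covers designs in which the estimator is not asymptotically normal. The estimation error has a firm component and a time component. They can shrink at different unknown rates, both can be non-Gaussian, and they can remain dependent in the limit. We estimate their joint law and obtain an asymptotically exact interval, which costs nothing to first order in the designs of CHS. Theorem \ref{thm:prim} gives primitive conditions. For example, let $\gamma_t$ consist of Gaussian factors with long or short memory, as in Assumption \ref{a:gauss}. Then the interval for a panel mean is exact for \emph{every} square-integrable $f$ with some idiosyncratic noise, along \emph{every} sequence $N,T\to\infty$. Theorem \ref{thm:imp} shows that our assumption on the rates cannot be weakened to regular variation.

The construction borrows several ideas. Conditioning on common shocks follows Andrews (2005). Rolling windows come from subsampling (Politis and Romano, 1994). Extrapolating an unknown scale from two window lengths is due to Hall, Jing, and Lahiri (1998); see also Bertail, Politis, and Romano (1999). Bai, Taqqu, and Zhang (2016) give a unified treatment of long memory and heavy tails for a single series. Screening out an absent component follows Menzel (2021). Section \ref{sec:examples} explains why neither a single-series method nor ordinary subsampling of the panel is enough here.

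Section \ref{sec:method} describes the problem and the interval. Section \ref{sec:theory} states the results, and Section \ref{sec:summary} discusses their limits. Proofs and technical lemmas are in the appendix.

\section{Two-Way Dependence with Persistent Time Effects}\label{sec:method}

\subsection{Least Squares and the CHS Variance Estimator}

Consider $Y_{it}=X_{it}'\beta+U_{it}$ with $k$ regressors and $E[X_{it}U_{it}]=0$. Put $V_{it}=X_{it}U_{it}$, $W_{it}=X_{it}X_{it}'$, and $Q=E[W_{it}]$. Let $\hat\beta$ be the pooled least squares estimator, $\hat Q$ the sample mean of $W_{it}$, and $\hat V_{it}=X_{it}(Y_{it}-X_{it}'\hat\beta)$.

For an integer bandwidth $M\ge0$, set $L=M+1$ and $w_{ts}=(1-|t-s|/L)_+$. For a scalar array $x$ define
\[
q_1(x)=\frac{\sum_{i,t,s}x_{it}x_{is}}{(NT)^2},\qquad
q_2(x)=\frac{\sum_{i,j,t,s}w_{ts}x_{it}x_{js}}{(NT)^2},\qquad
q_3(x)=\frac{\sum_{i,t,s}w_{ts}x_{it}x_{is}}{(NT)^2}.
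\]
In the representation of Chen and Vogelsang (2024), the CHS estimator $\hat\Omega_{NT}$ is the symmetric matrix of the quadratic form $c\mapsto(q_1+q_2-q_3)(c'\hat V)$, with negative eigenvalues set to zero. Its target is $\Omega_{NT}=\var((NT)^{-1}\sum_{i,t}V_{it})$. For $\theta=R'\beta\in\mathbb R^m$ write
\[
\hat\theta=R'\hat\beta,\qquad \Sigma_{NT}=R'Q^{-1}\Omega_{NT}Q^{-1}R,\qquad \hat\Sigma_{NT}=R'\hat Q^{-1}\hat\Omega_{NT}\hat Q^{-1}R.
\]

\subsection{Consequences of Persistence}\label{sec:examples}

Three examples show what changes under long memory. In each, the firm effects and idiosyncratic shocks are independent standard normal variables.

First let $Y_{it}=\theta+\alpha_i+\gamma_t$ and $N=T$, with $\gamma_t$ a fractional Gaussian noise of Hurst index $H>1/2$. The sample mean has variance of order $T^{2H-2}$. The CHS estimate is $O_p(L^{2H-1}/T)$, which is of smaller order whenever $L=o(T)$. Coverage therefore tends to zero.

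Next let $Y_{it}=\theta+(\gamma_t^2-1)+\alpha_i\gamma_t+\varepsilon_{it}$. Here $\gamma_t$ is standard Gaussian with autocorrelation asymptotically proportional to $x^{-D}$ at lag $x$, and $D<1/2$. The mean of $\gamma_t^2-1$ has order $T^{-D}$ and a Rosenblatt limit. The mean of $\alpha_i\gamma_t$ has order $N^{-1/2}T^{-D/2}$ and is a product of normals. When $N\asymp T^D$ both terms matter, and they are dependent. A subpanel with the same ratio $N/T$ overweights the second term. A time window containing all firms overweights the first. The two terms must be rescaled separately while their dependence is preserved.

Finally, regress on a constant and $x_{it}=\alpha_i^x+\gamma_t^x+\varepsilon_{it}^x$, with error $U_{it}=\alpha_i^u+\gamma_t^u+\varepsilon_{it}^u$, as in the simulations of CHS. The time component of the slope error is asymptotically proportional to $\overline{\gamma^x\gamma^u}-\overline{\gamma^x}\,\overline{\gamma^u}$. If the two factors are independent Gaussian series whose autocorrelation exponents sum to less than one, these two terms have the same order. The usual linearization of least squares keeps only the first. We therefore rerun the regression on each window instead of resampling scores.

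\subsection{A Confidence Interval for Unknown Rates}

Let $\theta=r'\beta$ with $r\ne0$. For a window $J$ of consecutive dates, let $\hat\beta_J$ and $\hat Q_J$ be computed from all $N$ firms and the dates in $J$, using generalized inverses if necessary. Put $\hat\theta_J=r'\hat\beta_J$. The firm-clustered standard error $\hat s_J$ of this estimate is given by
\[
\hat s_J^2=\frac1{N^2}\sum_{i=1}^N\Big(r'\hat Q_J^{-1}\frac1{|J|}\sum_{t\in J}X_{it}(Y_{it}-X_{it}'\hat\beta_J)\Big)^2.
\]
Since moments may not exist, we measure the size of a distribution $\mu$ by the M-scale
\[
\scl(\mu)=\inf\Big\{s>0:\int\frac{x^2}{x^2+s^2}\,d\mu(x)\le\frac12\Big\}.
\]
Choose $K=K_T\to\infty$ with $K^2/T\to0$, and any constant $c_0>0$. Set $l_1=\lfloor T/K\rfloor$, $l_2=\lfloor T/K^2\rfloor$, and $\tau=\log\min\{N,K\}$.

\begin{enumerate}
\item For $j=1,2$ and $u=0,\dots,T-l_j$, compute $\Delta_{ju}=\hat\theta_{(u,u+l_j]}-\hat\theta$ and $\hat s_{ju}=\hat s_{(u,u+l_j]}$. Let $m_j$ and $v_j$ be the M-scales of the empirical distributions of $(\Delta_{ju})_u$ and $(\hat s_{ju})_u$.
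\item With the convention $x/0=\infty$, set
\[
\hat\lambda_B=\min\Big\{\frac{m_1}{m_2},\frac{m_1+c_0l_1^{-1/2}}{m_2+c_0l_2^{-1/2}}\Big\}1\{m_1>\tau v_1\},
\qquad
\hat\lambda_S=\min\Big\{\frac{v_1}{v_2},1\Big\}.
\]
\item Let $\hat F$ be the distribution function, given the data, of
\begin{equation}\label{eq:draw}
\hat\lambda_B\Delta_{1u}+\hat\lambda_S\hat s_{1u}Z,
\end{equation}
where $u$ is uniform on $\{0,\dots,T-l_1\}$ and $Z$ is an independent $N(0,1)$ variable. For $p\in(0,1)$ report
\[
CI=\big[\hat\theta-\hat F^{-1}(1-p/2),\ \hat\theta-\hat F^{-1}(p/2)\big].
\]
\end{enumerate}

The ratios $m_1/m_2$ and $v_1/v_2$ measure how much each component shrinks when the window becomes $K$ times longer. Applying the same factor once more carries it from length $l_1$ to length $T$. Using the same $u$ in both terms of \eqref{eq:draw} preserves their dependence. The indicator prevents double counting when the movement of $\hat\theta_J$ across windows is only cross-sectional noise. The second entry of each minimum protects against a negligible component that vanishes at an irregular rate.

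\section{Econometric Theory}\label{sec:theory}

The data generating process is fixed, and limits are taken along a sequence with $N,T\to\infty$.

\begin{assumption}\label{a:model}
(i) $(X_{it}',U_{it})'=f(\alpha_i,\gamma_t,\varepsilon_{it})$ for a measurable $f$. The collections $\{\alpha_i\}$, $\{\gamma_t\}$, $\{\varepsilon_{it}\}$ are mutually independent and take values in standard Borel spaces. The $\alpha_i$ are i.i.d., the paths $(\varepsilon_{it})_{t\in\mathbb Z}$ are i.i.d.\ across $i$, and $(\gamma_t,\varepsilon_{1t})_{t\in\mathbb Z}$ is strictly stationary and ergodic.
(ii) $E\|V_{it}\|+E\|W_{it}\|<\infty$, $E[V_{it}]=0$, and $Q>0$.
\end{assumption}

Assumption \ref{a:model} allows $\gamma_t$ and $\varepsilon_{it}$ to be entire histories of shocks, so it accommodates dynamic models.

Let $\G=\sigma(\gamma_t:t\in\mathbb Z)$ and $\|x\|_\G=E[\|x\|^2\mid\G]^{1/2}$. Define
\[
a_i=E[V_{it}\mid\alpha_i],\qquad b_t=E[V_{it}\mid\gamma_t],\qquad Q_t=E[W_{it}\mid\gamma_t],\qquad \Sigma_a=E[a_ia_i'].
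\]
Replacing the subscript $t$ by $J$ denotes the average over $t\in J$, as in $V_{iJ}$, $b_J$, and $Q_J$. For a length $l$, let $J_n=((n-1)l,nl]$. Convergence in distribution of a sequence indexed by $n$ refers to its finite-dimensional distributions as $l\to\infty$.

\subsection{Standard Errors under Short Memory}

\begin{assumption}\label{a:short}
(i) $E\|V_{it}\|^2<\infty$.
(ii) $l\var(b_{J_1})\to\Sigma_b$, and $(l^{1/2}b_{J_n})_{n\ge1}$ converges in distribution to an i.i.d.\ $N(0,\Sigma_b)$ sequence.
(iii) $M/T\to0$.
(iv) Either
(1) $M\to\infty$ and $R'Q^{-1}(\Sigma_a/N+\Sigma_b/T)Q^{-1}R\ge c_1(1/N+1/T)I_m$ for some $c_1>0$; or
(2) $\varepsilon_{it}$ is i.i.d.\ over $t$, $E[V_{it}\mid\alpha_i,\gamma_t]=0$, and $R'Q^{-1}E[V_{it}V_{it}']Q^{-1}R>0$.
\end{assumption}

Part (ii) restricts only the aggregate series $b_t$. Under (iv)(1), the regressors, the interactions, and the idiosyncratic shocks may be arbitrarily persistent, subject to ergodicity. The matrix inequality holds for all $N$ and $T$ if both $\Sigma_a$ and $\Sigma_b$ are positive definite and $R$ has full column rank. If $N\asymp T$, one positive definite matrix is enough.

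\begin{theorem}\label{thm:se}
Under Assumptions \ref{a:model} and \ref{a:short},
\[
\Sigma_{NT}^{-1}\hat\Sigma_{NT}\pto I_m,\qquad
\Sigma_{NT}^{-1/2}(\hat\theta-\theta)\dto N(0,I_m),\qquad
\hat\Sigma_{NT}^{-1/2}(\hat\theta-\theta)\dto N(0,I_m).
\]
\end{theorem}

The proof is in Appendix \ref{app:se}. The moment conditions are those needed to define $Q$ and the variance of the score. The argument uses the fact that each $q_j^{1/2}$ is a seminorm, and so avoids fourth-order sums.

\subsection{Confidence Intervals under Strong Dependence}

With infinitely many firms, a regression on the window $J$ would have error $\delta_J=Q_J^{-1}b_J$. Define
\[
B_J=r'\delta_J,\qquad g_{iJ}=V_{iJ}-W_{iJ}\delta_J,\qquad \psi_{iJ}=r'Q_J^{-1}g_{iJ},\qquad \sigma_J=\|\psi_{iJ}\|_\G,
\]
and set these to zero if $Q_J$ is singular. Given $\G$, the $g_{iJ}$ are i.i.d.\ over $i$ with mean zero. We call $B_J$ the time component and $N^{-1}\sum_i\psi_{iJ}$ the firm component. The conditional standard deviation of the firm component is $\sigma_J/\sqrt N$. Neither $B_J$ nor $\sigma_J$ involves $N$.

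\begin{assumption}\label{a:scale}
(i) $E\|V_{it}\|_\G+E\|W_{it}\|_\G<\infty$.

(ii) For some $\kappa>0$ and $\chi\ge0$, $(l^\kappa B_{J_n},l^\chi\sigma_{J_n})_{n\ge1}$ converges in distribution to a stationary ergodic sequence $(\zeta_n,\xi_n)_{n\ge1}$.

(iii) One of the following holds:
\begin{enumerate}
\item[(1)] $\zeta_1$ has no atoms and $\xi_1>0$ a.s.;
\item[(2)] $P(B_{J_1}=0)\to1$ and $\xi_1>0$ a.s.;
\item[(3)] $\zeta_1$ has no atoms, $\xi_1=0$, $\chi=0$, and $T^{2\kappa}=O(N)$;
\item[(4)] $\zeta_1=0$, $\xi_1>0$ a.s., $\kappa=1/2$, $\chi=0$, and $N=O(T)$.
\end{enumerate}

(iv) With $\tilde\psi=l^\chi\psi_{iJ_1}$, $E[\tilde\psi^21\{|\tilde\psi|>A\}\mid\G]\pto0$ as $l,A\to\infty$. Also $\|g_{iJ_1}\|_\G=o_p(N^{1/2}l^{-\chi})$ whenever $l\to\infty$ with $l\le T$.
\end{assumption}

Part (i) asks for two moments across firms and only one over time. Part (ii) asks that some limit theorem hold, without specifying its rates or its limit. In part (iii), (1) is the general case and (2) is the case of no time component. Neither restricts $N/T$. Cases (3) and (4) allow one component to be negligible at an unspecified rate.

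Part (iv) contains a Lindeberg condition and a bound on terms that are quadratic in cross-sectional averages. The bound is automatic if $\chi=0$, if $k=1$, or if $T^{2\chi}=o(N)$. Hounyo and Lin (2026) discuss the difficulty that such terms create.

Put $d_l=l^{-\kappa}$, except that $d_l=0$ in case (2). Put $\tilde d_l=N^{-1/2}l^{-\chi}$.

\begin{theorem}\label{thm:ci}
Under Assumptions \ref{a:model} and \ref{a:scale},
\[
\sup_x\big|\hat F(x)-P(\hat\theta-\theta\le x)\big|\pto0
\qquad\text{and}\qquad
P(\theta\in CI)\to1-p.
\]
The length of $CI$ is $O_p(d_T+\tilde d_T)$, and $d_T+\tilde d_T$ is the exact order of $\hat\theta-\theta$. If Assumption \ref{a:short} also holds with $R=r$, the endpoints of $CI$ are $\hat\theta\pm z_{1-p/2}\hat\Sigma_{NT}^{1/2}(1+o_p(1))$, where $z_{1-p/2}$ is the standard normal quantile.
\end{theorem}

The proof is in Appendix \ref{app:ci}. It shows that the subsequential limits of $(\hat\theta-\theta)/(d_T+\tilde d_T)$ have the form $\pi\zeta_1+(1-\pi)\xi_1Z$ with $\pi\in[0,1]$. The procedure uses none of $\kappa$, $\chi$, $\pi$, or the law of $(\zeta_1,\xi_1)$.

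\subsection{Primitive Conditions}

The next assumption restricts the latent shocks and leaves $f$ free.

\begin{assumption}\label{a:gauss}
The $\varepsilon_{it}$ are i.i.d. The time effect consists of finitely many independent stationary standard Gaussian processes $\gamma_{jt}$ with autocorrelations $\rho_j\ge0$. For each $j$, as $x\to\infty$, either $\rho_j(x)\sim C_jx^{-D_j}$ with $C_j>0$ and $0<D_j<1$, or $\rho_j(x)=O(x^{-D_j})$ with $D_j>1$. No vector $\nu$ of nonnegative integers has $D(\nu):=\sum_j\nu_jD_j=1$.
\end{assumption}

The last condition excludes a null set of exponents, at which logarithmic factors can appear. Let $\sigma_a^2=r'Q^{-1}\Sigma_aQ^{-1}r$.

\begin{theorem}\label{thm:prim}
(a) Under Assumptions \ref{a:model} and \ref{a:scale}(i), $\sigma_{J_1}\pto\sigma_a$, $\|g_{iJ_1}\|_\G=O_p(1)$, and Assumption \ref{a:scale}(iv) holds with $\chi=0$. If also $(l^\kappa b_{J_n})_n$ converges in distribution to a stationary ergodic $(y_n)_n$ for some $\kappa>0$, then Assumption \ref{a:scale}(ii) holds with $\zeta_n=r'Q^{-1}y_n$ and $\xi_n=\sigma_a$.

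(b) Assumption 3 of CHS implies Assumptions \ref{a:model}--\ref{a:scale}.\footnote{We take $R$ to have full column rank and, in the clustered case, $M\to\infty$. The proofs of CHS use both conditions.}

(c) Let Assumptions \ref{a:model} and \ref{a:gauss} hold, with $E\|V_{it}\|^2+E\|W_{it}\|^2<\infty$. Suppose that $r'Q^{-1}V_{it}$ is not a.s.\ a function of $(\alpha_i,\gamma_t)$ alone. If $k=1$ or $\sigma_a>0$, then Assumption \ref{a:scale} holds along every sequence $N,T\to\infty$. In all remaining cases it holds if $T/N\to0$.
\end{theorem}

The proof is in Appendix \ref{app:prim}. By part (b), Theorems \ref{thm:se} and \ref{thm:ci} each cover every design allowed in the main theorem of CHS. Part (c) covers the three examples of Section \ref{sec:examples}, apart from the excluded exponents.

Part (a) covers heavy tails. For instance, let $Y_{it}=\theta+\alpha_i+\gamma_t$ with $\alpha_i$ centered and $0<\var(\alpha_i)<\infty$. Let $\gamma_t$ be a moving average of i.i.d.\ symmetric stable variables of index $s\in(1,2)$, with absolutely summable coefficients whose sum is nonzero. Then $\kappa=1-1/s$ and the $\zeta_n$ are i.i.d.\ stable (Astrauskas, 1983). The interval is exact for every $N/T$, although the data have infinite variance.

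\subsection{Slowly Varying Factors}

It is natural to ask whether the power $l^\kappa$ can be replaced by an arbitrary regularly varying function. This is impossible for any interval that is as short as the CHS interval under short memory.

\begin{theorem}\label{thm:imp}
Let $Y_{it}=\theta+\alpha_i+\gamma_t$ and $N=T$, with $\alpha_i\sim N(0,1)$ and $\gamma_t$ a centered stationary Gaussian process. Let $\mathcal C_T$ be a sequence of intervals computed from the panel. Suppose there is $A<\infty$ such that
\begin{equation}\label{eq:short}
P\Big(\mathcal C_T\subset\big[\hat\theta-A\sqrt{(1+v)/T},\ \hat\theta+A\sqrt{(1+v)/T}\big]\Big)\to1
\end{equation}
whenever $\gamma_t$ is finitely dependent with long-run variance $v>0$. Then there are an ergodic Gaussian $\gamma_t$ and a slowly varying $\mathcal L$ such that $(\{l/\mathcal L(l)\}^{1/2}B_{J_n})_n$ converges in distribution to an i.i.d.\ $N(0,1)$ sequence, and yet $\liminf_TP(\theta\in\mathcal C_T)=0$.
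\end{theorem}

The proof is in Appendix \ref{app:imp}. It adapts to a single fixed process the fragility of long-run variance estimation studied by P\"otscher (2002) and M\"uller (2007).

\section{Summary and Discussions}\label{sec:summary}

Mixing is not needed for two-way clustered inference. Under short memory, the CHS standard errors work with two moments and any diverging bandwidth $o(T)$. Under long memory, heavy-tailed time effects, or degeneracy, rescaling the two components of the error separately gives an asymptotically exact interval.

Like the results of CHS, ours are pointwise in the data generating process. They do not replace the uniform guarantees that Hounyo and Lin (2026) obtain under mixing, and the impossibility result of Menzel (2021) rules out uniform estimation of the sampling distribution near degeneracy. We have not treated within-transformed regressions, infinite-variance firm effects, or nonstationary time effects. We also offer no finite-sample evidence, and the choice of $K$ in short panels remains open.

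\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:se}}\label{app:se}

\begin{proof}
Lemma \ref{lem:erg} gives $\hat Q\pto Q$. Let $I_u=(u,u+L]\cap[1,T]$ for $u\in\mathbb Z$. Since $w_{ts}=L^{-1}\#\{u:t,s\in I_u\}$, each $q_j$ is a sum of squares, so $q_j^{1/2}$ is a seminorm. The coefficients of $(NT)^2q_j$ lie in $[0,1]$ and equal one on the diagonal. Also $q_1(1)=1/N$, $q_2(1)\le L/T$, and $q_3(1)\le L/(NT)$.

\emph{Residuals.} For every $A>0$,
\[
q_j(\|W\|)^{1/2}\le A\,q_j(1)^{1/2}+\frac1{NT}\sum_{i,t}\|W_{it}\|1\{\|W_{it}\|>A\}.
\]
Hence $q_j(\|W\|)\pto0$. Because $\hat V_{it}=V_{it}-W_{it}(\hat\beta-\beta)$, for each fixed vector $c$,
\begin{equation}\label{eq:resid}
\big|q_j(c'\hat V)^{1/2}-q_j(c'V)^{1/2}\big|=o_p(\|\hat\beta-\beta\|).
\end{equation}
Inside $q_j$ we now suppress $c$ and treat the scores as scalars.

\emph{Case (1).} Put $\eta^2=1/N+1/T$ and $e_{it}=V_{it}-a_i-b_t$, and let bars denote full-sample means. Given $\G$, the rows of $e$ are independent and centered. Lemma \ref{lem:erg}, applied to $e$, gives $E\|e_{i,(0,T]}\|^2\to0$. Thus $E\|\bar e\|^2=o(1/N)$ and $Eq_1(e)=o(1/N)$. It follows that
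\[
\Omega_{NT}=\Sigma_a/N+\Sigma_b/T+o(\eta^2),\qquad
\hat\beta-\beta=Q^{-1}(\bar a+\bar b)+o_p(\eta).
\]
Here $\sqrt N\bar a$ and $\sqrt T\bar b$ are independent, with limits $N(0,\Sigma_a)$ and $N(0,\Sigma_b)$.

We have $Nq_1(a)\pto\Sigma_a$ and $q_1(b)=\bar b^2/N=o_p(1/N)$. Therefore $Nq_1(V)\pto\Sigma_a$. By Cauchy--Schwarz, $Eq_3(V)$ and $Eq_2(e)=Eq_3(e)$ are $O(L/(NT))=o(1/N)$. Also $q_2(a)\le\bar a^2L/T=o_p(1/N)$. Finally,
\[
Tq_2(b)=\frac1T\sum_u\Big(L^{-1/2}\sum_{t\in I_u}b_t\Big)^2.
\]
By Assumption \ref{a:short}(ii), the $2(L-1)$ incomplete windows contribute $O(L/T)$ in mean. For a complete window, the square converges in distribution and its mean converges to the mean of the limit, so it is uniformly integrable. Lemma \ref{lem:win} gives $Tq_2(b)\pto\Sigma_b$. By the triangle inequality and \eqref{eq:resid}, the uncorrected variance estimator equals $\Omega_{NT}+o_p(\eta^2)$.

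\emph{Case (2).} Put $\eta^2=1/(NT)$ and $\Sigma_e=E[V_{it}V_{it}']$, so that $\Omega_{NT}=\eta^2\Sigma_e$. Given all the $\alpha_i$ and $\gamma_t$, the $V_{it}$ are independent and centered. Their average conditional variance tends to $\Sigma_e$ by Lemma \ref{lem:erg}, and the Lindeberg sum has vanishing mean. Hence $\bar V/\eta\dto N(0,\Sigma_e)$.

Write $V=V^{(1)}+V^{(2)}$, where $V^{(1)}$ is $V1\{|V|\le A\}$ centered at its conditional mean. Then $\eta^{-2}Eq_j(V^{(2)})=E[(V_{it}^{(2)})^2]$, which vanishes as $A\to\infty$. The diagonal part of $\eta^{-2}q_j(V^{(1)})$ tends to $E[(V_{it}^{(1)})^2]$ by Lemma \ref{lem:erg}. Its off-diagonal part is $(NT)^{-1}$ times a sum of at most $NT^2+2N^2TL$ bounded, centered, uncorrelated products, so its variance is $O(1/N+L/T)$. Thus $\eta^{-2}q_j(V)\pto\Sigma_e$ for $j=1,2,3$. With \eqref{eq:resid}, the uncorrected estimator again equals $\Omega_{NT}+o_p(\eta^2)$.

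\emph{Conclusion.} The eigenvalue correction is the Frobenius projection onto a convex cone containing $\Omega_{NT}$, so it does not increase the error. Along subsequences on which $T/(N+T)$ converges, $\Sigma_{NT}/\eta^2$ has a positive definite limit. This matrix is also the probability limit of $\hat\Sigma_{NT}/\eta^2$ and the variance of the normal limit of $(\hat\theta-\theta)/\eta$. The three claims follow.
\end{proof}

\section{Proof of Theorem \ref{thm:ci}}\label{app:ci}

\begin{proof}
Put $\eta=d_T+\tilde d_T$ and $\varrho=d_{l_1}/\tilde d_{l_1}$. It suffices to work along subsequences on which $d_T/\eta\to\pi\in[0,1]$ and $\varrho$ is either bounded or divergent. Note that $T/l_1\sim l_1/l_2\sim K$.

\emph{Step 1: the limit law.} Apply Lemma \ref{lem:exp} with $J=(0,T]$ and condition on $\G$. For real $x$,
\[
Ee^{\mathrm{i}x(\hat\theta-\theta)/\eta}
=E\exp\Big(\frac{\mathrm{i}xB_J}{\eta}-\frac{x^2\sigma_J^2}{2N\eta^2}\Big)+o(1)
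\to E\exp\Big(\mathrm{i}x\pi\zeta_1-\frac{x^2(1-\pi)^2\xi_1^2}2\Big).
\]
So the limit is the distribution $F$ of $\pi\zeta_1+(1-\pi)\xi_1Z$, with $Z$ independent of $(\zeta_1,\xi_1)$. In Assumption \ref{a:scale}(iii), case (2) has $\pi=0$, case (3) has $\pi>0$, and case (4) has $\pi<1$. Hence $F$ is continuous in all four cases.

\emph{Step 2: rolling windows.} Call an array $(z_u)$ \emph{negligible} if its empirical distribution converges weakly in probability to the point mass at zero. This holds if $\max_uP(|z_u|>\epsilon)\to0$ for every $\epsilon>0$. Negligibility is preserved under sums and under multiplication by a common $O_p(1)$ factor. Adding a negligible array does not change the limit of an empirical distribution.

The M-scale is scale equivariant. If $\mu(\{0\})=0$, the integral defining it decreases strictly and continuously from one to zero. So $\scl$ is positive and weakly continuous at such $\mu$. It is also weakly continuous at the point mass at zero, where it vanishes. For the empirical distribution $\mu$ of any array, Markov's inequality gives
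\begin{equation}\label{eq:markov}
P(\scl(\mu)>A)\le2\max_uE\big[z_u^2/(z_u^2+A^2)\big].
\end{equation}

Let $x_{ju}=l_j^\kappa B_{(u,u+l_j]}$ and $y_{ju}=l_j^\chi\sigma_{(u,u+l_j]}$. By Lemma \ref{lem:win}, the empirical distribution of $(x_{ju},y_{ju})_u$ converges weakly in probability to the law of $(\zeta_1,\xi_1)$. We have $\tilde d_T\le\tilde d_{l_j}$ and, outside case (2), $d_T/d_{l_j}\to0$. Lemma \ref{lem:exp} therefore gives
\begin{equation}\label{eq:roll}
\Delta_{ju}=d_{l_j}\{x_{ju}+o_p(1)\}+O_p(\tilde d_{l_j}),\qquad
\hat s_{ju}=\tilde d_{l_j}\{y_{ju}+o_p(1)\}.
\end{equation}
By stationarity, the tail probability bounds for the remainders do not depend on $u$. We show that the two arrays
\begin{equation}\label{eq:goal}
\hat\lambda_S\hat s_{1u}/\eta-(1-\pi)y_{1u}
\qquad\text{and}\qquad
\hat\lambda_B\Delta_{1u}/\eta-\pi x_{1u}
\end{equation}
are negligible.

\emph{Step 3: the firm component.} By \eqref{eq:roll}, $v_j/\tilde d_{l_j}$ converges in probability to the M-scale of $\xi_1$. If $\xi_1>0$, then $\hat\lambda_S=K^{-\chi}(1+o_p(1))$, so $\hat\lambda_S\tilde d_{l_1}/\eta\pto1-\pi$. If $\xi_1=0$, then $\chi=0$, $\hat\lambda_S\tilde d_{l_1}/\eta\le1$, and $(y_{1u})$ is negligible. Either way, the first array in \eqref{eq:goal} is negligible.

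\emph{Step 4: the time component when $\varrho$ is bounded.} Here $\pi=0$. This is immediate in case (2). Otherwise $\varrho=N^{1/2}l_1^{\chi-\kappa}$ can be bounded only if $\kappa>\chi$, and then $d_T/\tilde d_T\sim\varrho K^{\chi-\kappa}\to0$. In particular case (3) is excluded, so $\xi_1>0$ and $v_1/\tilde d_{l_1}$ has a positive limit. By \eqref{eq:markov} and \eqref{eq:roll}, $m_1=O_p(\tilde d_{l_1})$. Since $\tau\to\infty$, we have $\hat\lambda_B=0$ with probability tending to one.

\emph{Step 5: the time component when $\varrho\to\infty$.} The ratio $d_{l_2}/\tilde d_{l_2}$ is at least $\varrho$ if $\kappa\ge\chi$, and at least $N^{1/2}$ otherwise, so it also diverges. By \eqref{eq:roll}, $\Delta_{ju}/d_{l_j}-x_{ju}$ is negligible for $j=1,2$. Hence $m_j/d_{l_j}$ converges in probability to the M-scale of $\zeta_1$. The second ratio in the definition of $\hat\lambda_B$ is then $K^{-\min\{\kappa,1/2\}}(1+o_p(1))$.

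In case (4) this gives $\hat\lambda_Bd_{l_1}/\eta=O_p(1)$. That suffices, because $(x_{1u})$ is negligible.

In cases (1) and (3), the first ratio is $K^{-\kappa}(1+o_p(1))$, and so is the minimum of the two. Thus
\[
\hat\lambda_Bd_{l_1}/\eta=(\pi+o_p(1))\,1\{m_1>\tau v_1\}.
\]
If $\pi=0$, the indicator is irrelevant. Suppose $\pi>0$. When $\kappa\le\chi$ we have $\varrho\ge N^{1/2}$. When $\kappa>\chi$ we have $\varrho\sim K^{\kappa-\chi}d_T/\tilde d_T$, with $d_T/\tilde d_T$ bounded away from zero. In both cases $\varrho/\tau\to\infty$. Since $v_1=O_p(\tilde d_{l_1})$ and $m_1/d_{l_1}$ has a positive limit, the indicator equals one with probability tending to one. So the second array in \eqref{eq:goal} is negligible.

\emph{Step 6: conclusion.} By Step 2 and \eqref{eq:goal}, $\hat F(\eta\,\cdot)$ converges weakly in probability to $F$. As $F$ is continuous, both this convergence and that in Step 1 are uniform. This proves the first claim. It also gives $F(\hat F^{-1}(x)/\eta)\pto x$ for $x\in(0,1)$, and hence $\hat F^{-1}(x)=O_p(\eta)$. Since $F((\hat\theta-\theta)/\eta)$ is asymptotically uniform on $(0,1)$, coverage tends to $1-p$.

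Under Assumption \ref{a:short}, the first claim and Theorem \ref{thm:se} show that $\hat F(\Sigma_{NT}^{1/2}\,\cdot)$ converges uniformly in probability to the standard normal distribution function. Its quantiles therefore converge, which gives the last claim.
\end{proof}

\section{Proof of Theorem \ref{thm:prim}}\label{app:prim}

\begin{proof}
We use the inequality
\begin{equation}\label{eq:ui}
(x+y)^21\{|x+y|>A\}\le4x^21\{|x|>A/2\}+4y^21\{|y|>A/2\}.
\end{equation}

\emph{Part (a).} Lemma \ref{lem:erg} gives $E\|a_i\|^2<\infty$, $\|V_{iJ}-a_i\|_\G\pto0$, and $\|W_{iJ}\|_\G=O_p(1)$. The ergodic theorem gives $Q_J\pto Q$ and $\delta_J\pto0$. Hence $\|g_{iJ}-a_i\|_\G$ and $\|\psi_{iJ}-r'Q^{-1}a_i\|_\G$ are $o_p(1)$. With \eqref{eq:ui}, this proves the first statement. The second follows from $l^\kappa B_J=r'Q^{-1}l^\kappa b_J+o_p(1)$.

\emph{Part (b).} The conditions of CHS give $V_{it}$ and $W_{it}$ four moments and make $(\gamma_t,\varepsilon_{1t})$ ergodic. The mixing coefficients of $\gamma_t$ are $O(t^{-\lambda})$ with $\lambda>2$. With $\G_0=\sigma(\gamma_s:s\le0)$, Theorem 14.2 of Davidson (1994) gives $\|E[b_t\mid\G_0]\|_{L^2}=O(t^{-\lambda/4})$. Therefore
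\[
\sum_{l\ge1}l^{-3/2}\Big\|\sum_{t=1}^lE[b_t\mid\G_0]\Big\|_{L^2}<\infty.
\]
Under this condition, $\sum_{t=1}^lb_t$ differs by $o(l^{1/2})$ in $L^2$ from a martingale with stationary, ergodic, square-integrable increments (Maxwell and Woodroofe, 2000). The martingale central limit theorem gives Assumption \ref{a:short}(ii).

In the clustered case of CHS, $N\asymp T$ and one of $\Sigma_a,\Sigma_b$ is positive definite, so Assumption \ref{a:short}(iv)(1) holds. Part (a) applies with $\kappa=1/2$, and one of cases (1), (3), (4) of Assumption \ref{a:scale}(iii) holds.

In their i.i.d.\ case we may take $f$ to depend on $\varepsilon_{it}$ alone, without changing the law of the data. Then Assumption \ref{a:short}(iv)(2) holds, $B_J=0$, and $g_{iJ}=V_{iJ}$. The vector $l^{1/2}V_{iJ}$ has a fixed positive definite variance and bounded fourth moments. So Assumption \ref{a:scale} holds in case (2) with $\chi=1/2$.

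\emph{Part (c).} We use the notation and conclusions of Lemma \ref{lem:gauss}. Call $\nu\ne0$ \emph{long} if $D(\nu)<1$ and \emph{short} if $D(\nu)>1$. There are finitely many long indices. By the uniform variance bound in the lemma, its joint convergence extends to series over short indices with square-summable coefficients in a Hilbert space.

\emph{The time component.} Let $G_t$ stack the entries of $b_t$ and $Q_t-Q$, and expand $G_t=\sum_{\nu\ne0}\bar c_\nu H_\nu(\gamma_t)$. Let the columns of $\Theta$ be a basis for the span of the $\bar c_\nu$ with $\nu$ short. Then
\[
G_J=\sum_{\nu\text{ long}}\bar c_\nu h_{\nu J}+\Theta y_J,
\]
where $l^{1/2}y_{J_n}$ converges to a nonsingular normal vector $\mathsf Y_n$, independent of the long $Z_{\nu n}$.

Near zero, $B_J$ is an analytic function of $G_J$. It is thus a power series without constant term in the long $h_{\nu J}$ and the coordinates of $y_J$. If the series is zero, then $P(B_J=0)\to1$. Otherwise give $h_{\nu J}$ weight $D(\nu)$, give each coordinate of $y_J$ weight one, and add weights within monomials. Let $\Pi$ be the nonzero part of lowest weight, and call that weight $2\kappa$. Taylor's theorem gives $l^\kappa B_{J_n}\dto\zeta_n=\Pi(Z_{\cdot n},\mathsf Y_n)$.

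If $\Pi$ involves a long variable, then for almost every value of $\mathsf Y_1$ it is a nonconstant polynomial in the long variables. By Lemma \ref{lem:gauss}(b), $\zeta_1$ has no atoms. Otherwise $\zeta_1$ is a nonconstant polynomial of a nonsingular normal vector, and again has no atoms.

\emph{The firm component.} Let $\Xi_{it}$ stack the entries of $V_{it}-b_t$ and $W_{it}-Q_t$. Since $b_J=Q_J\delta_J$, we have $\psi_{iJ}=\Lambda(G_J)'\Xi_{iJ}$ for a function $\Lambda$ that is analytic near zero and satisfies $\Lambda(0)'\Xi_{it}=r'Q^{-1}(V_{it}-b_t)$. Expand
\[
\Xi_{it}=c_*(\alpha_i)+\sum_{\nu\ne0}c_\nu(\alpha_i)H_\nu(\gamma_t)+\omega_{it},\qquad E[\omega_{it}\mid\alpha_i,\gamma_t]=0.
\]
Then $\psi_{iJ}=\Psi_J(\alpha_i)+\Lambda(G_J)'\omega_{iJ}$, where $\Psi_J=\Lambda(G_J)'(c_*+\sum_\nu c_\nu h_{\nu J})$ is a $\G$-measurable element of the space $\mathbb H$ of square-integrable functions of $\alpha_i$. The two terms are conditionally orthogonal. The ergodic theorem gives
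\[
\sigma_J^2=\|\Psi_J\|_{\mathbb H}^2+\{\sigma_\omega^2+o_p(1)\}/l,\qquad
\sigma_\omega^2=E[(\Lambda(0)'\omega_{it})^2],
\]
and $\sigma_\omega^2>0$ by hypothesis.

No monomial in the long variables has weight exactly one. A Taylor expansion of $\Lambda$ therefore yields, in $\mathbb H$,
\[
\Psi_J=\sum_{0\le w<1}\Pi_w(h_{\cdot J})+\sum_{\nu\text{ short}}\tilde c_\nu h_{\nu J}+o_p(l^{-1/2}).
\]
The first sum is finite, and $\Pi_w$ is a polynomial of weight $w$ in the long variables with coefficients in $\mathbb H$. The coefficients $\tilde c_\nu=\Lambda(0)'c_\nu+(\dot\Lambda(0)\bar c_\nu)'c_*$ are square summable, where $\dot\Lambda$ is the Jacobian.

If some $\Pi_w$ is nonzero, let $2\chi$ be the smallest such $w$. Then $l^\chi\Psi_{J_n}\dto\Pi_{2\chi}(Z_{\cdot n})$ in $\mathbb H$, and $\xi_n$ is the norm of this limit. Some coordinate of $\Pi_{2\chi}$ is a nonzero real polynomial, so $\xi_n>0$ a.s.\ by Lemma \ref{lem:gauss}(b). If all the $\Pi_w$ vanish, take $\chi=1/2$. Then $l^\chi\Psi_{J_n}\dto\sum_\nu\tilde c_\nu Z_{\nu n}$, and $\xi_n^2=\|\sum_\nu\tilde c_\nu Z_{\nu n}\|_{\mathbb H}^2+\sigma_\omega^2>0$.

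All these limits hold jointly, and $(\zeta_n,\xi_n)$ is a fixed function of $Z_{\cdot n}$, so the limit sequence is ergodic. This verifies Assumption \ref{a:scale}(ii), and (iii) in case (1) or (2).

\emph{Assumption \ref{a:scale}(iv).} The sequence $l^\chi\Psi_J$ is tight in $\mathbb H$, and the squares of the functions in a compact subset of $\mathbb H$ are uniformly integrable. Also $\|l^{1/2}\omega_{iJ}\|^2$ is uniformly integrable. Indeed, after truncating $\omega$ and centering conditionally, the bounded part has bounded fourth moments and the rest is uniformly small in $L^2$. The Lindeberg condition follows from \eqref{eq:ui}.

By part (a), $\|g_{iJ}\|_\G=O_p(1)$. This gives the remaining bound if $\sigma_a>0$, since then $\chi=0$. It also does so if $T/N\to0$, since $\chi\le1/2$. If $k=1$, then $\|g_{iJ}\|_\G=|Q_J/r|\sigma_J=O_p(l^{-\chi})$.
\end{proof}

\section{Proof of Theorem \ref{thm:imp}}\label{app:imp}

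\begin{proof}
Let $\epsilon_{qt}$, $q\ge0$, $t\in\mathbb Z$, be i.i.d.\ $N(0,1)$, and put $z_{qt}=2^{-q}\sum_{s=0}^{2^q-1}\epsilon_{q,t-s}$. This process has variance $2^{-q}$ and long-run variance one, and
\begin{equation}\label{eq:ma}
1-2^q/l\le l^{-1}\var\Big(\sum_{t=1}^lz_{qt}\Big)\le\min\{1,l2^{-q}\}.
\end{equation}
We will choose integers $n_1=0$ and $n_j\ge n_{j-1}+j^2$ for $j\ge2$. Let $\Gamma_{-1}=0$ and $\Gamma_0=1$. For $q\ge1$, put $\Gamma_q=(1+1/j)\Gamma_{q-1}$ if $n_j-j^2<q\le n_j$ for some $j\ge2$, and $\Gamma_q=\Gamma_{q-1}$ otherwise. With $\mu_q=\Gamma_q-\Gamma_{q-1}$, define $\gamma_t=\sum_q\mu_q^{1/2}z_{qt}$. Since $\Gamma_q\le(3/2)^q$, the series converges. It is a stationary function of i.i.d.\ variables, so it is ergodic.

Let $\mathcal L(l)=l^{-1}\var(\sum_{t=1}^l\gamma_t)$ and $n=\lfloor\log_2l\rfloor$. By \eqref{eq:ma},
\[
|\mathcal L(l)-\Gamma_n|\le\sum_q\mu_q2^{1-|q-n|}=o(\Gamma_n).
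\]
The last step is dominated convergence, since the ratios $\Gamma_q/\Gamma_{q-1}$ are at most $3/2$ and tend to one. So $\mathcal L$ is slowly varying. Covariances of sums over different windows are half the second differences of $x\mathcal L(x)$ at multiples of $l$, and are thus $o(l\mathcal L(l))$. This gives the stated convergence, whatever the choice of the $n_j$.

Let $\gamma^{(j)}$ be the sum over $q\le n_j$. It is finitely dependent, with long-run variance $v_j=\prod_{i=2}^j(1+1/i)^{i^2}$. Note that $v_j/v_{j-1}\to\infty$. Put $T_j=2^{n_j}$. For any choice of the later $n_i$,
\[
\var(\gamma_t-\gamma_t^{(j-1)})\le v_{j-1}2^{j^2-n_j}\sum_{i\ge1}(3/4)^i=3v_{j-1}2^{j^2}/T_j.
\]
Let $P$ and $P_{j-1}$ be the laws of the $T_j\times T_j$ panel under $\gamma$ and $\gamma^{(j-1)}$. Given everything except the white noise $z_{0t}$, the two time paths are normal with identity covariance and differ by a shift. By convexity, the Kullback--Leibler divergence of $P$ from $P_{j-1}$ is at most $\mathcal K_j=\frac32v_{j-1}2^{j^2}$. This bound does not depend on $n_j$.

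Let $\mathcal E_j$ be the event that the inclusion in \eqref{eq:short} fails for $T=T_j$ and $v=v_{j-1}$. Choose the $n_j$ successively, each so large that $P_{j-1}(\mathcal E_j)\le\exp\{-j(\mathcal K_j+1)\}$. The entropy inequality
\[
P(\mathcal E_j)\log\{1/P_{j-1}(\mathcal E_j)\}\le\mathcal K_j+\log2
\]
gives $P(\mathcal E_j)\le1/j$. Under $P$, $\hat\theta-\theta$ is $N(0,\{1+\mathcal L(T_j)\}/T_j)$, and $\mathcal L(T_j)\sim v_j$. Hence
\[
P(\theta\in\mathcal C_{T_j})\le\frac1j+P\Big(|Z|\le A\sqrt{\frac{1+v_{j-1}}{1+\mathcal L(T_j)}}\Big)\to0.\qedhere
\]
\end{proof}

\section{Technical Lemmas}

The first two lemmas are elementary consequences of the ergodic theorem, included for completeness.

\subsection{Time Averages and Rolling Windows}

\begin{lemma}\label{lem:erg}
Let Assumption \ref{a:model}(i) hold, and let $x_{it}$ be a fixed measurable function of $(\alpha_i,\gamma_t,\varepsilon_{it})$. Consider any one of the norms $E\|\cdot\|$, $(E\|\cdot\|^2)^{1/2}$, and $E\|\cdot\|_\G$. If $x_{it}$ has finite norm, then so does $E[x_{it}\mid\alpha_i]$, and $x_{iJ}\to E[x_{it}\mid\alpha_i]$ in that norm as $|J|\to\infty$.
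\end{lemma}

\begin{proof}
Averaging over $J$ is a contraction in each norm, by stationarity. So is conditional expectation given $\alpha_i$. For the third norm this follows from Jensen's inequality in $\varepsilon_{it}$ and Minkowski's integral inequality in $\gamma_t$. Bounded functions are dense in each norm by dominated convergence, so we may take $x$ bounded. Birkhoff's theorem for each fixed value of $\alpha_i$, followed by bounded convergence, gives convergence in $L^2$. That norm dominates the other two.
\end{proof}

\begin{lemma}\label{lem:win}
For each $l$, let $(x_u^l)_{u\ge0}$ be a strictly stationary sequence of random vectors. Suppose $(x^l_{(n-1)l})_{n\ge1}$ converges in distribution to a stationary ergodic $(y_n)_{n\ge1}$. Let $\varphi$ be continuous, with $\varphi(x_0^l)$ uniformly integrable. If $l\to\infty$ and $T'/l\to\infty$, then $T'^{-1}\sum_{u<T'}\varphi(x_u^l)\to E\varphi(y_1)$ in $L^1$.
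\end{lemma}

\begin{proof}
Center $\varphi$ so that $E\varphi(y_1)=0$, and fix $n$. Split the indices into progressions of $n$ terms with step $l$, leaving fewer than $nl$ indices over. By stationarity,
\[
E\Big|\frac1{T'}\sum_{u<T'}\varphi(x_u^l)\Big|\le E\Big|\frac1n\sum_{j=0}^{n-1}\varphi(x_{jl}^l)\Big|+\frac{nl}{T'}E|\varphi(x_0^l)|.
\]
The right side tends to $E|n^{-1}\sum_{j=1}^n\varphi(y_j)|$. This vanishes as $n\to\infty$ by the ergodic theorem.
\end{proof}

\subsection{Least Squares on a Window}

\begin{lemma}\label{lem:exp}
Let Assumptions \ref{a:model} and \ref{a:scale} hold, and let $|J|=l\to\infty$ with $l\le T$. Put $\bar\psi_J=N^{-1}\sum_i\psi_{iJ}$. Then $\bar\psi_J=O_p(\tilde d_l)$,
\[
\hat\theta_J-\theta=B_J+\bar\psi_J+o_p(\tilde d_l),\qquad
\hat s_J=N^{-1/2}\sigma_J+o_p(\tilde d_l),
\]
and $E[\exp(\mathrm{i}x\bar\psi_J/\tilde d_l)\mid\G]-\exp(-x^2l^{2\chi}\sigma_J^2/2)\pto0$ locally uniformly in $x$.
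\end{lemma}

\begin{proof}
We have $Q_J\pto Q$ and $\|W_{iJ}\|_\G=O_p(1)$. Firms are i.i.d.\ given $\G$, so $\hat Q_J-Q_J$ and $\hat Q_J^{-1}-Q_J^{-1}$ are $O_p(N^{-1/2})$. For the same reason $\bar g=N^{-1}\sum_ig_{iJ}$ is $O_p(N^{-1/2}\|g_{iJ}\|_\G)=o_p(l^{-\chi})$. When $Q_J$ and $\hat Q_J$ are invertible,
\[
\hat\beta_J-\beta-\delta_J=\hat Q_J^{-1}\bar g=Q_J^{-1}\bar g+o_p(\tilde d_l),
\]
which is the first expansion.

Next, $N^{1/2}\hat s_J$ is the root mean square over $i$ of
\[
\psi_{iJ}+r'(\hat Q_J^{-1}-Q_J^{-1})g_{iJ}-r'\hat Q_J^{-1}W_{iJ}\hat Q_J^{-1}\bar g.
\]
The last two terms have root mean square $o_p(l^{-\chi})$. For the first, truncate $l^\chi\psi_{iJ}$ at $N^{1/4}$. The mean of the truncated squares has conditional variance at most $N^{-1/2}l^{2\chi}\sigma_J^2=o_p(1)$. The remainder is $o_p(1)$ by Assumption \ref{a:scale}(iv). Thus $N^{-1}\sum_i\psi_{iJ}^2=\sigma_J^2+o_p(l^{-2\chi})$, which gives the second expansion.

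Finally, $\bar\psi_J/\tilde d_l$ is a sum of conditionally independent centered terms with total conditional variance $l^{2\chi}\sigma_J^2=O_p(1)$. Assumption \ref{a:scale}(iv) gives Lindeberg's condition in probability, and the remaining claims follow.
\end{proof}

\subsection{Functionals of Gaussian Factors}

For a multi-index $\nu$, let $H_\nu(\gamma_t)$ be the product over $j$ of the Hermite polynomials of degree $\nu_j$ in $\gamma_{jt}$, normalized to have second moment one. Put $h_{\nu J}=|J|^{-1}\sum_{t\in J}H_\nu(\gamma_t)$, $|\nu|=\sum_j\nu_j$, and $\rho^\nu=\prod_j\rho_j^{\nu_j}$.

Part (a) below is a joint version, for factors with different exponents, of the theorems of Dobrushin and Major (1979), Taqqu (1979), and Breuer and Major (1983). We use three facts about Wiener chaos (Nourdin and Peccati, 2012, Theorems 5.2.7, 6.2.3, and 2.10.1).
\begin{enumerate}
\item[(W1)] Multiple Wiener integrals of a fixed order with convergent variance are asymptotically normal if all nontrivial contractions of their kernels tend to zero (Nualart and Peccati).
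\item[(W2)] A vector of such integrals with convergent covariance matrix is asymptotically normal if each coordinate is (Peccati and Tudor).
\item[(W3)] A nonconstant variable in a finite sum of Wiener chaoses has a density (Shigekawa).
\end{enumerate}

\begin{lemma}\label{lem:gauss}
Let Assumption \ref{a:gauss} hold.

(a) The variables $l^{\min\{D(\nu),1\}/2}h_{\nu J_n}$, $\nu\ne0$, $n\ge1$, converge jointly in distribution to limits $Z_{\nu n}$, and $(Z_{\cdot n})_n$ is stationary and ergodic. The $Z_{\nu n}$ with $D(\nu)>1$ are independent, nondegenerate, centered normal variables, and are independent of those with $D(\nu)<1$. The $h_{\nu J}$ are orthogonal in $\nu$, and $lE[h_{\nu J_1}^2]$ is bounded uniformly over $l$ and over $\nu$ with $D(\nu)>1$.

(b) Every nonconstant polynomial in $\{Z_{\nu1}:0<D(\nu)<1\}$ has a density.
\end{lemma}

\begin{proof}
\emph{Indices with $D(\nu)<1$.} These involve only factors with $D_j<1$. For such $j$ define
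\[
\mathsf X_l^j(s)=l^{D_j/2}\gamma_{j,\lceil ls\rceil},\qquad
\mathsf X_{l,\epsilon}^j(s)=\frac1\epsilon\int_s^{s+\epsilon}\mathsf X_l^j,\qquad
\mathsf X_\epsilon^j(s)=\frac{\mathsf B_j(s+\epsilon)-\mathsf B_j(s)}{\epsilon}.
\]
Here the $\mathsf B_j$ are independent fractional Brownian motions whose increments have covariance density $C_j|s-s'|^{-D_j}$. With colons denoting Wick powers,
\[
l^{D(\nu)/2}h_{\nu J_n}=(\nu!)^{-1/2}\int_{n-1}^n{:}\mathsf X_l(s)^\nu{:}\,ds.
\]

We have $\rho_j(x)\le C(1+|x|)^{-D_j}$. Also $\epsilon^{-1}\int_0^\epsilon|x+u|^{-D_j}du\le C|x|^{-D_j}$, as one sees by treating $|x|\ge2\epsilon$ and $|x|<2\epsilon$ separately. So every covariance between $\mathsf X_l^j$ or $\mathsf X_{l,\epsilon}^j$ at $s$ and either process at $s'$ is at most $C|s-s'|^{-D_j}$, uniformly in $l$ and $\epsilon$. For $s\ne s'$ each tends to $C_j|s-s'|^{-D_j}$ as $l\to\infty$ and then $\epsilon\to0$. The covariance of two Wick powers of order $\nu$ is $\nu!$ times the corresponding product of covariances, and $|s-s'|^{-D(\nu)}$ is locally integrable. Dominated convergence gives
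\begin{equation}\label{eq:wick}
\lim_{\epsilon\to0}\limsup_{l\to\infty}E\Big[\Big(\int_{n-1}^n\big({:}\mathsf X_l^\nu{:}-{:}\mathsf X_{l,\epsilon}^\nu{:}\big)\Big)^2\Big]=0.
\end{equation}
The same calculation shows that $Z_{\nu n}^\epsilon=(\nu!)^{-1/2}\int_{n-1}^n{:}\mathsf X_\epsilon^\nu{:}$ converges in $L^2$ as $\epsilon\to0$. Call the limit $Z_{\nu n}$.

For fixed $\epsilon$, $\mathsf X_{l,\epsilon}$ converges weakly to $\mathsf X_\epsilon$ in the locally uniform topology. Indeed, these are Gaussian processes with convergent covariances, and their increments have variance at most $C\epsilon^{-2}|s-s'|^{2-D_j}$. With \eqref{eq:wick}, this proves joint convergence for $D(\nu)<1$. The limits are shift-equivariant functions of the increments of $\mathsf B$. Those increments are Gaussian with covariances that vanish at infinity, so the limit sequence is ergodic.

\emph{Indices with $D(\nu)>1$.} We have $E[H_\nu(\gamma_s)H_{\nu'}(\gamma_t)]=1\{\nu=\nu'\}\rho^\nu(s-t)$, and $\rho^\nu$ is summable. Hence $lE[h_{\nu J_n}^2]$ is bounded by, and tends to, $\sum_{x\in\mathbb Z}\rho^\nu(x)\ge1$. The normalized covariances across windows tend to zero. Each such $\nu$ dominates one of the finitely many $\nu'$ with $1<D(\nu')\le1+\max_jD_j$, and then $\rho^\nu\le\rho^{\nu'}$. This gives the uniform bound.

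The variable $l^{1/2}h_{\nu J_n}$ is a multiple integral of order $|\nu|$. The squared norm of any nontrivial contraction of its kernel is at most a constant times a finite sum of terms
\[
l^{-2}\sum_{s,t,s',t'\in J_n}\langle s-t\rangle^{-a}\langle s'-t'\rangle^{-a}\langle s-s'\rangle^{-b}\langle t-t'\rangle^{-b},
\]
where $\langle x\rangle=1+|x|$, $a=D(\mu)$, and $b=D(\nu-\mu)$, for some $\mu\le\nu$ other than $0$ and $\nu$. Lowering $a$ and $b$ if necessary, we may assume $a,b\in(0,1)$ and $a+b>1$. Use
\[
\langle s-t\rangle^{-a}\langle s-s'\rangle^{-b}\le\langle s-t\rangle^{-a-b}+\langle s-s'\rangle^{-a-b}
\]
and sum over $s$ first. The term is $O(l^{-2}\cdot l\cdot l^{1-a}l^{1-b})=o(1)$.

By (W1) and (W2), finitely many of these variables and finitely many values of $\mathsf X_{l,\epsilon}$ are jointly asymptotically normal. The two groups are uncorrelated, so their limits are independent. Tightness of $\mathsf X_{l,\epsilon}$ and \eqref{eq:wick} extend the joint convergence and independence to the indices with $D(\nu)<1$. Adjoining an independent i.i.d.\ sequence preserves ergodicity. This proves (a).

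\emph{Part (b).} Let $\Pi$ be a nonconstant polynomial. By (W3), it suffices to show that $\Pi(Z_{\cdot1})$ is not a.s.\ constant. Give the variable indexed by $\nu$ degree $|\nu|$, and let $\Pi^*\ne0$ be the part of $\Pi$ of highest degree $n^*\ge1$.

Take compactly supported step functions $u_j$, and put
\[
\mathsf G=\sum_j\int u_j\,d\mathsf B_j,\qquad
\phi_j(s)=C_j\int|s-s'|^{-D_j}u_j(s')\,ds'.
\]
Each $\phi_j$ is continuous. Tilting the probability by $\exp(\lambda\mathsf G-\lambda^2E[\mathsf G^2]/2)$ shifts $\mathsf X_\epsilon^j(s)$ by $\lambda\epsilon^{-1}\int_s^{s+\epsilon}\phi_j$. The tilted mean of $\Pi(Z_{\cdot1}^\epsilon)$ is therefore a polynomial in $\lambda$ of degree at most $n^*$. As $\epsilon\to0$, its coefficient of $\lambda^{n^*}$ tends to
\begin{equation}\label{eq:top}
\Pi^*\Big(\Big((\nu!)^{-1/2}\int_0^1\phi(s)^\nu ds\Big)_\nu\Big).
\end{equation}
By hypercontractivity, $\Pi(Z_{\cdot1}^\epsilon)\to\Pi(Z_{\cdot1})$ in $L^2$. These polynomials in $\lambda$ thus converge pointwise, and hence coefficientwise. If $\Pi(Z_{\cdot1})$ were constant, \eqref{eq:top} would vanish for every choice of the $u_j$.

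The functions $\phi_j$ form a dense subspace of $C[0,1]$. To see this, let a finite signed measure $\mu$ on $[0,1]$ annihilate them. Then $\int(s-x)^{-D_j}d\mu(x)=0$ for all $s>1$. Expanding in powers of $1/s$ shows that all moments of $\mu$ vanish, so $\mu=0$.

Thus \eqref{eq:top} would vanish for every continuous $\phi$, and by bounded convergence for every step function $\phi$. So $\Pi^*$ would vanish at the rescaled moment vector of every finitely supported probability measure. These vectors form a convex set. It lies in no affine hyperplane, since distinct monomials are linearly independent, and so it has nonempty interior. This forces $\Pi^*=0$, a contradiction.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. (2005). Cross-section regression with common shocks. \emph{Econometrica} 73, 1551--1585.

Astrauskas, A. (1983). Limit theorems for sums of linearly generated random variables. \emph{Lithuanian Mathematical Journal} 23, 127--134.

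Bai, S., M. S. Taqqu, and T. Zhang (2016). A unified approach to self-normalized block sampling. \emph{Stochastic Processes and their Applications} 126, 2465--2493.

Bertail, P., D. N. Politis, and J. P. Romano (1999). On subsampling estimators with unknown rate of convergence. \emph{Journal of the American Statistical Association} 94, 569--579.

Breuer, P., and P. Major (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{Journal of Multivariate Analysis} 13, 425--441.

Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011). Robust inference with multiway clustering. \emph{Journal of Business \& Economic Statistics} 29, 238--249.

Chen, K., and T. J. Vogelsang (2024). Fixed-$b$ asymptotics for panel models with two-way clustering. \emph{Journal of Econometrics} 244, 105831.

Chiang, H. D., B. E. Hansen, and Y. Sasaki (2024). Standard errors for two-way clustering with serially correlated time effects. \emph{Review of Economics and Statistics}. arXiv:2201.11304.

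Davidson, J. (1994). \emph{Stochastic Limit Theory}. Oxford University Press.

Dobrushin, R. L., and P. Major (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 50, 27--52.

Hall, P., B.-Y. Jing, and S. N. Lahiri (1998). On the sampling window method for long-range dependent data. \emph{Statistica Sinica} 8, 1189--1204.

Hounyo, U., and J. Lin (2026). Beyond Gaussian limits: Panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Hounyo, U., J. Lin, and X. Song (2026). Empirical processes for two-way clustered panels with serial dependence: A stochastic dominance application. arXiv:2612.46281.

Maxwell, M., and M. Woodroofe (2000). Central limit theorems for additive functionals of Markov chains. \emph{Annals of Probability} 28, 713--724.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.

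Miao, H. (2026). Subsampling under two-way clustering with serial correlation. arXiv:2604.27215.

M\"uller, U. K. (2007). A theory of robust long-run variance estimation. \emph{Journal of Econometrics} 141, 1331--1352.

Nourdin, I., and G. Peccati (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Politis, D. N., and J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Annals of Statistics} 22, 2031--2050.

P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70, 1035--1065.

Taqqu, M. S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 50, 53--83.

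Thompson, S. B. (2011). Simple formulas for standard errors that cluster by both firm and time. \emph{Journal of Financial Economics} 99, 1--10.

\endgroup
\end{document}
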